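# On the Held-out Sample Needed by Plug-in Classifiers for Non-decomposable Performance Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-in algorithms for non-decomposable performance measures fit a class probability estimate on one sample and tune a threshold on a second. We determine how far the second sample can be reduced for the F-measure and for the geometric mean of TPR and precision (G-TP/PR). We allow any post-processing method that knows the proportion $p$ of positives, the training sample and the fitted estimate, but cannot refit it. The method may predict randomly. We find, up to constants, the largest fraction of the optimal performance that can be guaranteed with $k$ held-out examples. The result holds for small $p$, $L_1$ estimation error at most $p^2/1000$, and failure probability at most $\ln^{-4}(1/p)$. It does not depend on the size of the training sample.

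With no held-out data, the fraction is $p^{1/3}$ for the F-measure, whereas threshold classifiers guarantee only $p$. For G-TP/PR it is $p^{1/2}$, which a constant classifier already achieves. As $k$ grows, the exponent for the F-measure passes through infinitely many linear phases. A constant fraction requires about $1/p$ held-out examples for the F-measure and about $1/p^2$ for G-TP/PR.

## 1 Introduction

Narasimhan, Vaish and Agarwal [1] proved consistency of a two-stage algorithm for a range of measures used under class imbalance. The algorithm runs a class probability estimation (CPE) method on part of the data and chooses a threshold on the rest. The theorem treats the CPE method as a black box and asks only that its $L_1$ error vanish. The authors note that the split is unnecessary for the arithmetic mean of TPR and TNR, whose optimal threshold is $p$. For the F-measure and G-TP/PR, their two new applications, a constant fraction of the data is held out.

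In this paper, we ask how much held-out data these two measures need. It is familiar that tuning on the training sample can overfit. This leaves open whether a better use of that sample, or an output other than a threshold classifier, could replace the second sample. We show that in the worst case over accurate CPE methods, the training sample gives no help beyond revealing $p$. In particular, with at most $1/(20p)$ held-out examples, every method that does not refit has regret above $0.08$ with constant probability, however large the training sample is.

We then find the exact order of the best possible approximation ratio (Table 1). The optimal method for the F-measure is not a threshold rule. It predicts the positive class with a probability that rises through a ladder of score levels, and this is polynomially better than any threshold when the held-out sample has size $p^{-\alpha}$ with $\alpha<1$. For both measures, the optimal method uses the gap between $p$ and the observed scores to detect high-scoring instances that it has never sampled.

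**Table 1:** Best fraction of the optimum that can be guaranteed with probability $1-\delta$, up to constants and capped at 1, under Assumption R (Section 2). Here $K=\max\{1,k/\ln(1/\delta)\}$.

| Measure | Output | $k=0$ | General $k$ | $K$ for a constant fraction |
|---|---|---|---|---|
| $F_\beta$ | threshold | $p$ | $Kp$ | $1/p$ |
| $F_\beta$ | arbitrary | $p^{1/3}$ | $\rho_F(K)$, see Eq. (2) | $1/p$ |
| G-TP/PR | threshold or arbitrary | $p^{1/2}$ | $\max\big\{\big(\frac{Kp^2}{\ln(1+K)}\big)^{1/4},\,p\sqrt K\big\}$ | $1/p^2$ |

**Related Work.** Consistency of plug-in methods is studied in [1–4], and additive regret bounds with a separate tuning sample in [5, 6]. The optimal $F_1$ threshold is half the optimal value [7, 8], so it depends on the distribution of scores; Lipton et al. [8] discuss the resulting instability for rare classes. Chzhen [9] tunes the threshold on unlabeled data, and Della Vecchia [10] gives post-processing guarantees for linear-fractional measures. The closest lower bound we know is in [11], and concerns additive regret when the class probability is known exactly. In that setting every example can be used for tuning. Singh and Khim [12] show that thresholds with randomized ties contain an optimal classifier; we show that they need not be the best output of a learner. We know of no earlier determination of the ratios in Table 1. Our template combines the random labeling device of no-free-lunch theorems [13, Ch. 7] with a standard $\chi^2$ change of measure [14, Ch. 2].

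**Organization.** Section 2 sets up the problem, and Section 3 gives a template for lower bounds. Sections 4 and 5 treat the F-measure and G-TP/PR. The Appendix proves the lemmas not proved in the main text.

## 2 Preliminaries

**Problem Setup.** Let $\mathcal X$ be an infinite standard Borel space and $D$ a distribution on $\mathcal X\times\{\pm1\}$. Write $\eta(x)=\mathbf P(y=1\mid x)$ and $p=\mathbf P(y=1)$. A classifier $h:\mathcal X\to[0,1]$ gives the probability of predicting $1$. A *threshold classifier* for a score equals $1$ above some score value, $0$ below it, and a constant at that value.

**Performance measures.** With $t=\mathbf E[\eta h]$ and $q=\mathbf E[h]$, the measures of [1] are
$$F_\beta[h]=\frac{(1+\beta^2)t}{p+\beta^2q},\qquad G[h]=\frac{t}{\sqrt{pq}},$$
where $G$ is G-TP/PR and is $0$ when $q=0$. Each $F_\beta$ is within a constant factor of $f[h]=t/(p+q)=F_1[h]/2$, so it suffices to study $f$. A star denotes the optimum over all classifiers. Constants in $\lesssim$ and $\asymp$ are absolute, except for their dependence on $\beta$.

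**Tuners.** Let $S_1\sim D^n$ and $S_2\sim D^k$ be independent. A CPE algorithm $\mathcal C$ produces $\widehat\eta=\mathcal C(S_1):\mathcal X\to[0,1]$. We call $(D,\mathcal C)$ *admissible* if $\mathbf P(y=1)=p$ and $\mathbf E_x|\widehat\eta(x)-\eta(x)|\le\Delta$ for every training sample of size $n$.

A *tuner* is a randomized measurable map from $(p,S_1,S_2,\widehat\eta)$ to a classifier. It may evaluate $\widehat\eta$ anywhere, but it cannot run $\mathcal C$. A *threshold tuner* always outputs a threshold classifier for $\widehat\eta$. The second stage of the algorithm in [1] is a threshold tuner.

**Approximation ratio.** For a measure $\Psi$, let $R_\Psi$ be the supremum of those $r$ for which some tuner satisfies
$$\mathbf P\big(\Psi[h]\ge r\Psi^*\big)\ge1-\delta\qquad\text{for every admissible }(D,\mathcal C).$$
Define $R_\Psi^{\rm thr}$ in the same way for threshold tuners.

**Assumption R.** The proportion $p$ is below a sufficiently small absolute constant, $0<\Delta\le p^2/1000$, and $0<\delta\le\ln^{-4}(1/p)$. The sizes $n,k\ge0$ are arbitrary, and $K=\max\{1,k/\ln(1/\delta)\}$.

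**Ranks and cut-off sets.** In the upper bounds we condition on $S_1$ and write $w=\widehat\eta(x)$. Order instances by decreasing $w$, breaking ties with an independent uniform variable. The *rank* $u$ of an instance is the probability of the instances preceding it. Thus $u$ is uniform on $[0,1]$, and $w=W(u)$ for a nonincreasing function $W$.

Given a sample of size $k$ and $1/k\le q\le1/4$, let $A(q)$ consist of the instances up to the $\lceil2kq\rceil$-th sample point in this order. Let $\tau(q)$ be the score of that point. Predicting $1$ on $A(q)$ is a threshold classifier. Chernoff bounds for $\mathrm{Bin}(k,q)$ and $\mathrm{Bin}(k,4q)$ give
$$q\le\mathbf P(A(q))\le4q\quad\text{with probability at least }1-2e^{-kq/8}.\tag{1}$$

Let $f_w$ and $G_w$ be the measures with $w$ in place of $\eta$. For every classifier, $|\mathbf E[(w-\eta)h]|\le\min\{\Delta,\mathbf E h\}$. Hence
$$|f_w-f|\le p/1000,\qquad |G_w-G|\le\sqrt{p/1000},\qquad|\mathbf Ew-p|\le p^2/1000.$$

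## 3 A Generic Template for Lower Bounds

Let $\Lambda\subset[0,1]$ be a finite set of *levels*. For a law $\nu$ on $\Lambda$ with mean $p$ and a *rule* $\varphi:\Lambda\to[0,1]$, let $\Psi_\nu[\varphi]$ be the performance of $\varphi\circ\eta$ when $\eta(x)\sim\nu$. The optimum $\Psi_\nu^*$ depends only on $\nu$. We write $\chi^2(\nu_0\|\nu)=\sum_a(\nu_0(a)-\nu(a))^2/\nu(a)$.

**Theorem 1 (Lower bound for arbitrary tuners).** Let $\Psi$ be $F_\beta$, $f$ or $G$. Let $\nu_1,\dots,\nu_m$ be laws on $\Lambda$ with mean $p$, and let $\nu_0$ be a law with $\chi^2(\nu_0\|\nu_i)\le\chi$ for all $i$. Suppose that every rule $\varphi$ satisfies $\Psi_{\nu_i}[\varphi]\le s_i$ for some $i$.

Then for all $n,k$, all $\Delta,\epsilon>0$ and every tuner, there are an index $i$ and an admissible pair with $\eta(x)\sim\nu_i$ such that
$$\mathbf P\big(\Psi[h]\le s_i+\epsilon\big)\ge m^{-2}(1+\chi)^{-k}-\epsilon.$$
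For threshold tuners, the hypothesis is needed only for threshold rules.

The proof uses the following lemma, which removes the training sample from the problem.

**Lemma 2 (Reduction to held-out scores).** Fix $\Psi,n,k,\Delta,\epsilon$, a tuner, and $\nu_i,s_i$ as above. There is a randomized map from $\Lambda^k$ to rules, with output $\Phi$, such that for each $i$ some admissible pair with $\eta(x)\sim\nu_i$ satisfies
$$\mathbf P\big(\Psi[h]\le s_i+\epsilon\big)\ge\mathbf P_{\nu_i^k}\big(\Psi_{\nu_i}[\Phi]\le s_i\big)-\epsilon.$$
If the tuner is a threshold tuner, then $\Phi$ is a threshold rule.

*Proof of Theorem 1.* The events $E_i=\{\Psi_{\nu_i}[\Phi]\le s_i\}$ cover the sample space, so $\mathbf P_{\nu_0^k}(E_i)\ge1/m$ for some $i$. Cauchy–Schwarz gives $\mathbf P_{\nu_0^k}(E_i)^2\le(1+\chi)^k\,\mathbf P_{\nu_i^k}(E_i)$. Now apply Lemma 2. $\square$

**Corollary 3 (Lower bounds for the ratio).** Under Assumption R, put $\kappa=\max\{1,4k/\ln(1/\delta)\}$, so that $K\le\kappa\le4K$. Suppose the hypothesis of Theorem 1 holds with $m\le\ln(1/p)$, $\chi=1/\kappa$ and $s_i=r\Psi^*_{\nu_i}$. Then $R_\Psi\le r$. If it holds for threshold rules, then $R^{\rm thr}_\Psi\le r$.

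*Proof.* We have $m^{-2}(1+1/\kappa)^{-k}\ge\delta^{1/2}\delta^{1/4}>\delta$. Let $\epsilon\to0$. $\square$

As a first application, we show that the second sample cannot be removed even if only additive regret matters.

**Theorem 4 (Necessity of held-out data).** Let $p\le1/20$ and $k\le1/(20p)$. For all $n$, all $\Delta>0$ and every tuner, some admissible pair gives $F_1^*-F_1[h]>0.08$ with probability at least $1/9$. The same holds for $G$.

*Proof.* Let $\nu_1$ have mass $10p$ at level $1/10$. Let $\nu_2$ have mass $5p$ at $1/10$ and $p/2$ at $1$. Both put their remaining mass at $0$, and $\nu_0$ is the point mass at $0$.

Put $v=\varphi(1/10)$. Setting $\varphi(0)=0$ and $\varphi(1)=1$ can only help.

- If $v\le1/10$, then under $\nu_1$ we have $F_1\le 2v/(1+10v)\le0.1$ and $G\le\sqrt{v/10}\le0.1$. The optima are $2/11$ and $\sqrt{0.1}$.
- If $v>1/10$, then under $\nu_2$ we have $F_1\le(1+v)/(1.5+5v)\le0.55$ and $G\le(1+v)/\sqrt{2+20v}\le0.55$. The optima are at least $2/3$ and $\sqrt{0.5}$.

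Apply Theorem 1 with $m=2$ and $(1+\chi)^{-k}=(1-10p)^k\ge1/2$. $\square$

## 4 Optimal Tuning for the $F_\beta$-measure

For $\kappa\ge1$, write $z=p\kappa$ and $\pi=p\sqrt\kappa$, and define
$$\rho_F(\kappa)=\min\Big\{1,\ \inf_{j\ge3}\max\big\{\pi^{1/j},\ z^{(j-1)/j},\ (\pi z^{j-2})^{1/(2j-1)}\big\}\Big\},\tag{2}$$
where $j$ ranges over integers. If $\rho_F<1$, the infimum is attained and $\rho_F\ge\max\{z,\pi^{1/3}\}$. Changing $\kappa$ by a constant factor changes $\rho_F$ by at most a constant factor.

**Theorem 5 (Optimal ratio for $F_\beta$).** Under Assumption R,
$$R_{F_\beta}\asymp\rho_F(K)\qquad\text{and}\qquad R^{\rm thr}_{F_\beta}\asymp\min\{1,Kp\}.$$

We prove the two directions in Sections 4.1 and 4.2, and describe $\rho_F$ in Section 4.3.

### 4.1 Lower bound

Take $\kappa$ as in Corollary 3. Let $\nu_0$ have mass $1/2$ at each of the levels $0$ and $2p$. To *plant* a finite measure on other levels, with total mass $\omega$ and first moment $p\theta$, we add it and give the levels $2p$ and $0$ masses $(1-\theta)/2$ and $(1+\theta)/2-\omega$. The resulting law $\nu$ has mean $p$. If
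$$\omega\le\frac1{8\kappa}\quad\text{and}\quad\theta\le\frac1{2\sqrt\kappa},\tag{3}$$
then
$$\chi^2(\nu_0\|\nu)\le\omega+\theta^2+\tfrac83\max\{\theta/2,\omega\}^2\le1/\kappa.$$

**Lemma 6 (Hard instances for $F_\beta$).** Under Assumption R, $R_f\le35\rho_F(\kappa)$ and $R_f^{\rm thr}\le85p\kappa$.

*Proof.* Put $s=\rho_F(\kappa)$. We may assume $s\le1/35$, so $z<1$. Let $j$ attain the infimum in (2). Since $p^{1/j}\le s$, we have $j\le\ln(1/p)$.

Put $M_l=\min\{1/z,s^l/\pi\}$. We claim that for some $m\in\{2,j\}$,
$$s^m\ge\pi\qquad\text{and}\qquad s^m\prod_{l=1}^{m-1}M_l\ge1.\tag{4}$$
If $s^{j-2}/\pi\ge1/z$, then $M_l=1/z$ for $l\le j-2$, and (4) with $m=j$ follows from the three terms in (2). Otherwise $1/z>s^{j-2}/\pi\ge s^{-2}$ and $s/\pi\ge s^{1-j}\ge s^{-2}$, so $m=2$ works.

Let $b_i=ps^{-i}$ for $0\le i\le m$. By (4), $b_i\le1/\sqrt\kappa$. For $1\le i\le m$, form $\nu_i$ by planting

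- a *signal* of mass $p/16$ at $b_i$, and
- when $i\ge2$, a *decoy* of mass $pM_{i-1}/16$ at $b_{i-1}$.

Each has mass at most $1/(16\kappa)$ and first moment at most $p/(16\sqrt\kappa)$, so (3) holds. Predicting $1$ on the signal shows that $f^*_{\nu_i}\ge b_i/17$.

Suppose a rule has $f_{\nu_i}[\varphi]>2b_{i-1}$ for every $i$. Equivalently,
$$\mathbf E_{\nu_i}\big[(\eta-2b_{i-1})\varphi(\eta)\big]>2b_{i-1}p.$$
The levels $0$ and $2p$ contribute nothing positive to this expectation. Keeping only the signal and the decoy, we get
$$\varphi(b_1)>32s,\qquad\varphi(b_i)>sM_{i-1}\,\varphi(b_{i-1})\quad(i\ge2).$$
By (4), $\varphi(b_m)>1$, which is impossible. Hence $f_{\nu_i}[\varphi]\le2b_{i-1}\le34s f^*_{\nu_i}$ for some $i$, and Corollary 3 applies.

For threshold rules, we may assume $p\kappa\le1/85$. Use two laws: $\nu_0$ itself, and the law $\nu$ obtained by planting mass $1/(16\kappa)$ at $4p$ and mass $p/16$ at $1/\sqrt\kappa$. Again (3) holds.

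If $\varphi(2p)=0$, the rule has value $0$ under $\nu_0$. Otherwise $\varphi(4p)=1$, so under $\nu$ we have $q\ge1/(16\kappa)$ and $t\le4pq+p/(16\sqrt\kappa)$. Then $f_\nu[\varphi]\le t/q\le5p\sqrt\kappa$, while $f_\nu^*\ge1/(17\sqrt\kappa)$. Apply Corollary 3. $\square$

### 4.2 A matching algorithm

The proof above shows that the probability of predicting $1$ must grow along the levels $b_i$. Algorithm 1 lets it grow at this rate, starting from a base level estimated from $S_2$.

---
**Algorithm 1** Ladder tuner for $F_\beta$

1. Set $\kappa=\min\{k/(8\ln(3/\delta)),\,1/(2p)\}$.
2. If $\kappa<4$, reset $\kappa=1$ and take $A=\mathcal X$, $L=p$. Otherwise take $A=A(1/\kappa)$, $\tau=\tau(1/\kappa)$ and
$$\widehat H=p-\frac1k\sum_{(x,y)\in S_2}\min\{\widehat\eta(x),\tau\},\qquad L=\max\{p,\tau,\sqrt\kappa\,\widehat H\}.$$
3. Put $z=p\kappa$, $\pi=p\sqrt\kappa$, $s=\rho_F(\kappa)$ and $b_i=Ls^{-i}$. Let $J$ be the largest integer with $s^J>\pi$.
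4. Put $\varphi_i=s(s/z)^{i-1}$ for $1\le i<J$. Let $\varphi$ equal $0$ below $b_1$, $\varphi_i$ on $[b_i,b_{i+1})$ for $1\le i<J$, and $1$ on $[b_J,\infty)$.
5. **Output:** $h=\big(p+z\mathbf 1_A+\varphi(w)\mathbf 1_A\big)/3$.
---

For $k=0$, the function $\varphi$ is $0$ below $p^{2/3}$, equals $p^{1/3}$ on $[p^{2/3},p^{1/3})$, and is $1$ from $p^{1/3}$ on.

**Lemma 7 (Properties of the ladder).** We have $J\ge2$, $s=\varphi_1\le\dots\le\varphi_{J-1}\le\varphi_J:=1$, and
$$\varphi_{J-1}\min\{1/z,\ s^{J-1}/\pi\}\le1/s.\tag{5}$$
With probability at least $1-\delta$, the quantity $H=\mathbf E[w\mathbf 1_A]$ and the set $A$ satisfy
$$1/\kappa\le\mathbf P(A)\le4/\kappa,\qquad H\le7L/\sqrt\kappa,\qquad L\le7\max\{p,\kappa H\}.\tag{6}$$

*Proof of Theorem 5.* Lemma 6 bounds both ratios from above. For the converse, take $\kappa$ from Algorithm 1, so that $\kappa\asymp\min\{K,1/p\}$, and assume (6).

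Let $a=p^{-1}\int_0^pW(u)\,du$ be the mean score of the top $p$ mass of instances. Then $a\ge\mathbf Ew\ge p/2$. Any classifier $h'$ has $\mathbf E[wh']\le a\max\{p,\mathbf Eh'\}$, so $f^*\le a+p/1000\le2a$. Since $p\le1/\kappa$, the top $p$ mass lies in $A$. Therefore
$$a\le H/p\le7L/\pi\le7b_{J+1}.$$

Let $i$ be the largest index in $\{1,\dots,J\}$ with $b_i\le a/2$, or $i=0$ if there is none. In every case $sa\le7b_i$. Put
$$T=3\mathbf E[wh],\qquad Z=\mathbf E[\varphi(w)\mathbf 1_A\mathbf 1(w<b_i)].$$
The first two summands of $3h$ have total mean at most $5p$. The part of the third with $w\ge b_i$ has mean at most $T/b_i$. Hence
$$\frac1{f_w[h]}\le\frac{8p+Z}{T}+\frac1{b_i}.\tag{7}$$

If $i=0$, then $Z=0$ and $T\ge p\,\mathbf Ew+zH\ge pL/14$. So (7) gives $f_w[h]\ge L/113$. Here $sa<2L$ and $p\le L$.

If $i\ge1$, the instances of rank at most $p$ and score at least $a/2$ contribute at least $ap/2$ to $\mathbf Ew$. Thus $T\ge\varphi_iap/2$. We claim that $Z\le11p\varphi_i/s$.

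- For $i=1$, we have $Z=0$.
- For $1<i<J$, we have $Z\le4\varphi_{i-1}/\kappa=4p\varphi_i/s$.
- For $i=J$, scores below $b_{J-1}$ contribute at most $4p\varphi_{J-1}/s\le4p/s$ in the same way. The rest of $A$ has mass at most $\min\{4/\kappa,H/b_{J-1}\}\le7p\min\{1/z,s^{J-1}/\pi\}$. By (5), its contribution to $Z$ is at most $7p/s$.

Since $\varphi_i\ge s$, (7) gives $1/f_w[h]\le38/(sa)+7/(sa)$. Here $sa\ge2sb_1\ge p$.

In both cases $f_w[h]\ge\max\{sa,p\}/226$. Therefore $f[h]\ge f_w[h]/2\gtrsim sf^*$, as required.

Finally, consider the threshold tuner that outputs $\mathbf 1_A$. It has $f_w\ge ap/(p+4/\kappa)\ge az/5$, and also $f_w\ge H/(2\mathbf P(A))\ge p/4$. So its ratio is $\gtrsim z$. $\square$

### 4.3 Phases of the optimal ratio

**Corollary 8 (Infinitely many phases).** For $0\le\alpha<1$, we have $\rho_F(p^{-\alpha})=p^{\gamma(\alpha)}$, where $\gamma$ is continuous and piecewise linear with infinitely many breakpoints accumulating at $1$. Its first pieces are:

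| $\alpha$ | $[0,\frac12]$ | $[\frac12,\frac8{11}]$ | $[\frac8{11},\frac{10}{13}]$ | $[\frac{10}{13},\frac9{11}]$ |
|---|---|---|---|---|
| $\gamma(\alpha)$ | $\frac{2-\alpha}6$ | $\frac{4-3\alpha}{10}$ | $\frac{2(1-\alpha)}3$ | $\frac{6-5\alpha}{14}$ |

For every such $\alpha$, $\gamma(\alpha)$ is strictly smaller than the exponent $1-\alpha$ of threshold tuners.

*Proof.* Put $v=(2-\alpha)/(2-2\alpha)$. By (2), $\gamma/(1-\alpha)=\max_{j\ge3}g_j(v)$, where
$$g_j(v)=\min\Big\{\frac vj,\ \frac{j-2+v}{2j-1},\ \frac{j-1}j\Big\}<1.$$
The three terms are active in this order, with changes at $v_j=j-1-\frac1{j-1}$ and $v_j'=j-1+\frac1j<v_{j+1}$.

For $j\ge4$, we have $g_j(v_j)=\frac{j-2}{j-1}=g_{j-1}(v_j)$, which is the maximum of $g_{j-1}$. Since $g_{j-1}$ is concave and $g_j$ is linear on $[0,v_j]$, we get $g_j\le g_{j-1}$ before $v_j$ and $g_j\ge g_{j-1}$ after it. So the maximum is $g_3$ on $[1,v_4]$ and $g_j$ on $[v_j,v_{j+1}]$. Its breakpoints are all the $v_j$ and $v_j'$. Substituting $\alpha=(2v-2)/(2v-1)$ gives the result. $\square$

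## 5 Optimal Tuning for G-TP/PR

For G-TP/PR, a set of mass $p^2$ on which $\eta=1$ already achieves the value $\sqrt p$ of the all-positive classifier. A tuner must therefore detect much smaller sets than for the F-measure. Define
$$\rho_G(\kappa)=\min\Big\{1,\ \max\Big\{\Big(\frac{\kappa p^2}{\ln(1+\kappa)}\Big)^{1/4},\ p\sqrt\kappa\Big\}\Big\}.$$

**Theorem 9 (Optimal ratio for G-TP/PR).** Under Assumption R, $R_G\asymp R_G^{\rm thr}\asymp\rho_G(K)$.

The lower bound spreads the background over many levels, which produces the logarithm.

**Lemma 10 (Hard instances for G-TP/PR).** Under Assumption R, $R_G\lesssim\rho_G(K)$.

The matching tuner estimates the contribution of the scores that are too rare to sample, and then chooses between two cut-off sets.

---
**Algorithm 2** Threshold tuner for G-TP/PR

1. Take two disjoint parts of $S_2$, each of size $k'=\lfloor k/2\rfloor$. Set $\kappa=\min\{k'/(8\ln(6/\delta)),\,p^{-2}\}$. If $\kappa<4$, output $h\equiv1$.
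2. For each integer $l\ge0$ with $q_l=4^l/\kappa\le1/4$, compute $A_l=A(q_l)$ and $\tau_l=\tau(q_l)$ from the first part.
3. Put $g=\max\{\sqrt p,\ \max_l\tau_l\sqrt{q_l/p}\}$. Let $B$ be a set $A_l$ attaining this maximum, or $\mathcal X$ if $g=\sqrt p$.
4. Let $\widehat H$ be $p$ minus the average of $w(1-\mathbf 1_{A_0})$ over the second part. Put $\xi=8g\sqrt{p\ln\kappa/\kappa}$.
5. **Output:** $\mathbf 1_{A_0}$ if $\widehat H>2\xi$, and $\mathbf 1_B$ otherwise.
---

*Proof of Theorem 9.* By Lemma 10, it remains to analyze Algorithm 2. If $\kappa<4$, then $K\lesssim1$ and the output has $G=\sqrt p\ge\sqrt p\,G^*$. So assume $\kappa\ge4$, and note that $\kappa\asymp\min\{K,p^{-2}\}$.

By (1), with probability at least $1-\delta/2$ we have $q_l\le\mathbf P(A_l)\le4q_l$ for all $l$. On this event, every instance outside $A_0$ has rank $u\ge1/\kappa$ and satisfies
$$W(u)\le4g\sqrt{p/u}.\tag{8}$$
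Indeed, for $u\ge4/\kappa$, the largest $l$ with $4q_l\le u$ has $u<16q_l$, and $W(u)\le\tau_l\le g\sqrt{p/q_l}$. For $u<4/\kappa$, use $W(u)\le\tau_0\le g\sqrt{p\kappa}$.

Thus $w(1-\mathbf 1_{A_0})$ is at most $g\sqrt{p\kappa}$ and has second moment at most $16g^2p\ln\kappa$. Put $H=\mathbf E[w\mathbf 1_{A_0}]$. Bernstein's inequality shows that, except with probability $2e^{-k'/\kappa}\le\delta/2$,
$$|\widehat H-H|\le g\sqrt{32p\ln\kappa/\kappa}+\tfrac23g\sqrt{p/\kappa}+\Delta\le\xi.$$

We have $G_w[\mathbf 1_B]\ge g/2$ and $G_w[\mathbf 1_{A_0}]\ge\frac12H\sqrt{\kappa/p}$. The algorithm chooses $A_0$ only if $H>\xi$, and $B$ only if $H\le3\xi$. In either case its output has $G_w[h]\ge g/2\ge\sqrt p/2$, and so
$$G[h]\ge\tfrac12G_w[h]\gtrsim\max\Big\{g,\ H\sqrt{\frac{\kappa}{p\ln\kappa}}\Big\}.\tag{9}$$

On the other hand, (8) shows that any classifier $h'$ of mean $q$ has $\mathbf E[wh']\le\min\{H,q\}+8g\sqrt{pq}$. Therefore $G^*\le\sqrt{H/p}+9g$.

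By (9), $G[h]\gtrsim g$. Using $H\le4/\kappa$ and $g\ge\sqrt p$, we also get $G[h]\gtrsim p\sqrt\kappa\,\sqrt{H/p}$. Finally, the geometric mean of the two terms in (9) gives
$$G[h]\gtrsim\Big(\frac{\kappa p^2}{\ln\kappa}\Big)^{1/4}\sqrt{H/p}.$$
These three bounds give $G[h]\gtrsim\rho_G(\kappa)G^*$. $\square$

## 6 Conclusions

We have determined how much of the optimal F-measure and G-TP/PR can be guaranteed from an accurate class probability estimate and a held-out sample of a given size. The second sample used in [1] cannot be replaced by any processing of the training sample and the fitted estimate. When that sample is small, thresholding is polynomially suboptimal for the F-measure, while it is optimal for G-TP/PR.

The lower bounds are minimax statements over the distribution and the CPE algorithm. They do not concern the limit $n\to\infty$ for a fixed distribution. They also do not cover methods that refit the estimate, such as cross-fitting, which generate held-out predictions of their own.

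The analyses of both algorithms hold for all $\delta\le1/2$, but we have not determined the ratio for every $\delta$ or in expectation. The latter is different. With $a$ as in Section 4.2, any threshold in $(a/4,a/2]$ is within a constant factor of optimal for the F-measure. A random dyadic threshold therefore achieves a ratio $\gtrsim1/\ln(1/p)$ in expectation with no held-out data.

## Appendix

## A Complete Proofs for Lemmas

### A.1 Complete proof for Lemma 2

*Proof.* Fix $N$ points of $\mathcal X$, with $N$ large. Give each an independent uniform colour $\sigma(x)\in\Lambda$, and let $B_a$ be the set of points of colour $a$. Call $\sigma$ *balanced* if $|B_a|\ge N/(2|\Lambda|)$ for all $a$. This has probability tending to $1$.

For balanced $\sigma$ and $\nu\in\{\nu_1,\dots,\nu_m\}$, define $D$ by drawing $a\sim\nu$, then $x$ uniformly from $B_a$, and then a label that is positive with probability $a$. Thus $\eta=\sigma$ on the $N$ points, and $\eta(x)\sim\nu$. Set $\eta=0$ elsewhere.

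Let $\mathcal C$ return the empirical frequency of positive labels at each point occurring in $S_1$, and $\eta(x)$ at all other points. Its error is at most $2n|\Lambda|/N$, so the pair is admissible for large $N$. This $\mathcal C$ is also $L_1$-consistent for $D$ in the sense of [1].

Call this the *real* experiment, with $\sigma$ random and with an arbitrary convention for unbalanced $\sigma$. In the *ideal* experiment, we choose $n+k$ distinct points uniformly and draw their colours independently from $\nu$. We draw their labels from their colours, and colour all other points uniformly.

On outcomes with balanced $\sigma$ and distinct sample points $x_1,\dots,x_{n+k}$, the ratio of the real to the ideal probability is
$$\prod_{l=1}^{n+k}\frac{N-l+1}{|\Lambda|\,|B_{\sigma(x_l)}|}.$$
By the law of large numbers, this tends to $1$ in probability under the ideal experiment. So the total variation distance between the experiments tends to $0$.

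In the ideal experiment, $\widehat\eta$ at a training point is just the indicator of a positive label. The colours of the training points therefore do not appear in the tuner's input. The training labels are independent of one another and of the other data, and each is positive with probability $p$. Hence the entire input can be simulated from the $k$ held-out colours, without knowing $\nu$.

Define the required map by running this simulation and the tuner. Let $\Phi(a)$ be the average of the output $h$ over the non-training points of colour $a$. If some colour has no such point, an event of vanishing probability, put $\Phi\equiv1$. A threshold classifier for $\widehat\eta$ gives a threshold rule $\Phi$.

For balanced $\sigma$, $\Phi(a)$ differs from the average of $h$ over $B_a$ by at most $2n|\Lambda|/N$. These block averages determine $\Psi[h]$. Moreover, $\Psi_\nu$ is uniformly continuous on $[0,1]^\Lambda$; for $G$, continuity at $q=0$ follows from $t\le q$. Thus $|\Psi[h]-\Psi_\nu[\Phi]|\le\epsilon$ for large $N$.

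Choose one $N$ large enough for all of $\nu_1,\dots,\nu_m$. The claimed inequality then holds on average over balanced $\sigma$, and hence for some balanced $\sigma$. $\square$

### A.2 Complete proof for Lemma 7

*Proof.* Since $\pi\le z\le1/2$, we have $\max\{z,\pi^{1/3}\}\le s<1$. So $J$ is finite and $J\ge2$.

If $J\ge3$, then $s>\pi^{1/J}$ and (2) imply that
$$s^J\le z^{J-1}\quad\text{or}\quad s^{2J-1}\le\pi z^{J-2}.$$
If $J=2$, the second alternative holds by maximality of $J$. As $s\varphi_{J-1}=s^Jz^{-(J-2)}$, either alternative gives (5).

Both terms of the minimum in (5) are at least $1/s$, so $\varphi_{J-1}\le1$. The $\varphi_i$ are nondecreasing because $s\ge z$.

If $\kappa=1$, then (6) is immediate from $H=\mathbf Ew\le2p$. Otherwise, we use (1) and the Dvoretzky–Kiefer–Wolfowitz inequality [15]. The latter says that the empirical distribution function of $k$ independent observations has uniform error above $\epsilon$ with probability at most $2e^{-2k\epsilon^2}$. Except with probability
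$$2e^{-k/(8\kappa)}+2e^{-2k/\kappa}\le\delta,$$
we therefore have $1/\kappa\le\mathbf P(A)\le4/\kappa$, and the uniform error for $w$ is at most $1/\sqrt\kappa$.

Integrating over $[0,\tau]$ shows that the empirical mean of $\min\{w,\tau\}$ is within $\tau/\sqrt\kappa$ of
$$\mathbf E\min\{w,\tau\}=\mathbf Ew-H+\tau\mathbf P(A).$$
Consequently,
$$|\widehat H-H|\le\Delta+\frac{4\tau}\kappa+\frac\tau{\sqrt\kappa}\le\frac{6\max\{p,\tau\}}{\sqrt\kappa}.$$
This gives $H\le7L/\sqrt\kappa$. It also gives $L\le\sqrt\kappa H+6\max\{p,\tau\}$. Since $H\ge\tau\mathbf P(A)\ge\tau/\kappa$, we conclude that $L\le7\max\{p,\kappa H\}$. $\square$

### A.3 Complete proof for Lemma 10

*Proof.* Take $\kappa$ as in Corollary 3. We may assume $\kappa p^2\le1$. Put
$$d=1+\lfloor\log_{16}\kappa\rfloor,\qquad\lambda=\frac p{1-2^{-d}},\qquad\theta=\frac18\min\Big\{\sqrt{\frac d\kappa},\ \frac1{\kappa p}\Big\},\qquad s=\sqrt{\frac p\theta}.$$
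Then $p\le\lambda\le2p$ and $d\le2^d\le2\kappa^{1/4}$. It follows that $2^d\theta\le1$ and $\lambda2^d\le4\sqrt p<1$. Also $s\asymp\rho_G(\kappa)$.

*The instances.* Let $\nu_0$ have mass $4^{-l}$ at level $\lambda2^l$ for $1\le l\le d$. Its remaining mass, at least $2/3$, is at $0$. Its mean is $p$.

For $0<\theta'\le\theta$, set $\epsilon=p\theta'/(d\lambda)\le1/(8\sqrt{d\kappa})$. Form $\nu_{\theta'}$ by putting mass $p\theta'$ at level $1$, multiplying the mass at $\lambda2^l$ by $1-\epsilon2^l\ge3/4$, and adjusting the mass at $0$. The first moment removed is $d\epsilon\lambda=p\theta'$, so the mean remains $p$.

The mass at $0$ changes by at most $\max\{\epsilon,p\theta'\}\le1/(8\sqrt\kappa)$. Hence
$$\chi^2(\nu_0\|\nu_{\theta'})\le p\theta'+\frac43d\epsilon^2+\frac1{32\kappa}\le\frac1\kappa.$$
Predicting $1$ only at level $1$ gives $G^*_{\nu_{\theta'}}\ge\sqrt{\theta'}$. The all-positive classifier gives $G^*_{\nu_0}\ge\sqrt p$.

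We use $\nu_0$ and the laws with $\theta'=16^{-i}\theta$ for integers $0\le i\le1+\log_{16}(1/p)$. For small $p$, there are at most $\ln(1/p)$ of them.

*Every rule fails on some instance.* Let $\varphi$ be a rule, with $q=\mathbf E_{\nu_0}[\varphi]$ and $t=\mathbf E_{\nu_0}[\eta\varphi]$. Then
$$t\le2p\,2^dq\qquad\text{and}\qquad t\le\sum_l\lambda2^l\min\{4^{-l},q\}\le8p\sqrt q.$$
The second bound follows by splitting the sum at $2^l=q^{-1/2}$. Every level keeps at least half of its mass under $\nu_{\theta'}$, so for $q>0$,
$$G_{\nu_{\theta'}}[\varphi]\le\sqrt2\,\frac{t+p\theta'}{\sqrt{pq}}.$$
There are three cases.

1. If $q\ge\theta^2$, then $G_{\nu_\theta}[\varphi]\le9\sqrt{2p}\le13s\,G^*_{\nu_\theta}$.
2. If $q\le p4^{-d}$, then $G_{\nu_0}[\varphi]\le2\cdot2^d\sqrt{pq}\le2p\le2s\,G^*_{\nu_0}$.
3. Otherwise $p\theta\le p2^{-d}<2^dq<\theta$, so one of the chosen values $\theta'$ lies in $(2^dq/16,\,2^dq]$. For this value,
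$$\frac{G_{\nu_{\theta'}}[\varphi]}{G^*_{\nu_{\theta'}}}\le\frac{3\sqrt2\cdot2^d\sqrt{pq}}{\sqrt{2^dq}/4}=12\sqrt2\,\sqrt{2^dp}\le17s.$$

Corollary 3 now gives $R_G\le17s\lesssim\rho_G(K)$. $\square$
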